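# The price of prescribed rejection rates in active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Denis, Hebiri, Ndjia Njike and Siebert (2022) proposed an active learning algorithm whose nested uncertain regions have probabilities fixed in advance. Labels are drawn from the current region, and predictions outside it are final. We determine how well an algorithm of this form can perform, whatever estimator it uses. We assume a known marginal density bounded below on $[0,1]^d$, a Hölder exponent $\beta\le1$ and a margin exponent $\alpha\le1$, with large enough Hölder and margin constants.

The minimax risk of every schedule is bounded above and below by one explicit functional, with different constants on the two sides. For Lipschitz regression functions and unknown $\alpha\in[0,1]$, we deduce that the best schedule with $K\le\log N$ steps wastes a factor of exact order $KN^{1/(K(d+1)+1)}$ of its $N$ labels. With any number of steps, the exact order is $\log N$. Data-driven regions lose only $O(N^{(d+2)^{-K}}\log^2N)$ for fixed $K$, and a constant factor with unrestricted steps. The $\log N$ lower bound also holds under a bounded score density when the smoothness is unknown.

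## 1. Introduction

An active learner saves labels by requesting them where classification is difficult. Most nonparametric methods do this through a shrinking *uncertain region*, whose size is determined by a confidence band.

Denis, Hebiri, Ndjia Njike and Siebert (2022), referred to below as DHNS, proceed in the opposite order. They fix the probability of each region beforehand and obtain the region from a quantile of the estimated score, as in classification with reject option. No confidence band is needed, so any regression estimator can be used. For a Lipschitz regression function whose score has a bounded density, they give the rate $N^{-2/(d+1)}$ up to logarithms, and they suggest an extension to Hölder classes.

Their rejection rates are tuned to a single class. We ask how much better rates, or a better estimator, could achieve. For a single class, all logarithms can be removed. When one schedule has to serve a range of classes, a loss is unavoidable, and we compute it.

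The obstruction is the following. Labels drawn while the region is much larger than the set of difficult points mostly miss that set. Labels drawn once it is much smaller come too late, because most difficult points have already been classified. Each class therefore needs a constant share of the budget at its own critical region size, and these sizes differ between classes.

Section 2 reviews earlier work. Section 3 defines the procedures and states the results, Section 4 applies them to concrete schedules, and Section 5 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1 Active learning

Castro and Nowak (2008) obtained minimax rates for smooth decision boundaries. For a $\beta$-Hölder regression function with $\beta\le1$ and margin exponent $\alpha$, Minsker (2012) proved the lower bound $N^{-\beta(1+\alpha)/(2\beta+d-\alpha\beta)}$. Locatelli, Carpentier and Kpotufe (2017) attained it without knowing $\alpha$ or $\beta$. They lose a factor $\log^3N\,\log(N/\delta)$ of the budget at confidence $1-O(\delta)$. Kpotufe, Yuan and Zhao (2022) showed that the gain over passive learning disappears if the margin condition allows ties. The lower bounds in these papers concern all learners on one class, so they do not detect the cost of fixing the region sizes.

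### 2.2 Active learning with reject option

Classifiers that abstain with a prescribed probability were studied by Denis and Hebiri (2020). Shekhar, Ghavamzadeh and Javidi (2019) and Zhu and Nowak (2022) learn abstaining classifiers actively. In DHNS, and here, rejection only directs the sampling, and the final classifier never abstains.

### 2.3 Elimination and batches

The closest ideas come from bandit problems. Sequential halving (Karnin, Koren and Somekh, 2013) discards a prescribed fraction of the arms in each round. Our upper bounds use a nonparametric version of it. Carpentier and Locatelli (2016) proved a logarithmic price of adaptation in best-arm identification by showing that some scale must be undersampled. Our logarithmic lower bound follows the same principle, although here the loss can be avoided by leaving the class of procedures.

Jiang and Ma (2025) computed the price of an unknown margin exponent in batched nonparametric bandits. Their exponent decreases geometrically with the number of batches, and $\log\log$ many batches give a polylogarithmic price. With prescribed rejection rates, the exponent decreases only like $1/K$.

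### 2.4 Contributions

Under the assumptions of Section 3.3.1, we obtain three results.

- We give lower and upper bounds of the same form for the minimax risk of an arbitrary schedule (Theorem 3.5).
- We show that the price of using one schedule for a set of classes is, up to constants, a packing number of that set (Theorem 3.6).
- We find the exact exponent of this price with $K$ steps when the critical exponents form an interval. When the interval starts at zero, we find the price up to constants (Theorem 3.7).

## 3. Rejection with a prescribed schedule

### 3.1 Notations and definitions

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$. The marginal $\Pi$ of $X$ is known. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\Delta=\eta-\frac12$. The score is $\max(\eta,1-\eta)=\frac12+|\Delta|$. The Bayes rule is $g^*=\mathbf 1\{\Delta\ge0\}$, and the excess risk of a classifier $g$ is
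$$\mathcal E(g)=2\int|\Delta|\,\mathbf 1\{g\ne g^*\}\,d\Pi .$$
A *dyadic number* is a number $2^{-j}$ with $j$ a nonnegative integer. A *cell* is a cube of the regular partition of $\mathcal X$ with a dyadic side.

### 3.2 Overall description of the procedures

A *rejection procedure* with $K$ steps starts from $A_0=\mathcal X$. At step $k=0,\dots,K-1$, it does the following.

1. It draws $n_k$ independent labeled points with $X\sim\Pi(\cdot\mid A_k)$.
2. Using all the data so far, and possibly independent randomness, it chooses $A_{k+1}\subset A_k$ and fixes its output $\hat g$ on $A_k\setminus A_{k+1}$.

The last step takes $A_K=\emptyset$.

**Definition 3.1 (Schedule).** A schedule is a deterministic sequence $S=(m_k,n_k)_{0\le k<K}$ with $1=m_0\ge\dots\ge m_{K-1}>0$ and integers $n_k\ge0$, $n_0\ge1$. A rejection procedure *follows* $S$ if it uses these label counts and $\Pi(A_k)=m_k$ for all $k$. The *profile* of $S$ is
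$$D(u)=\sum_{k:\ m_k\ge\min(u,1)}\frac{n_k}{m_k},\qquad u>0 .$$

Thus $D(u)$ is the number of labels per unit mass collected in the region before its mass falls below $u$. The profile is nonincreasing, and
$$\int_0^1D(u)\,du=\sum_kn_k .\tag{1}$$

The algorithm of DHNS, with ties broken so that the prescribed masses are met, follows a schedule whatever its estimator. Their tie-breaking variable can be treated as an extra coordinate on which $\eta$ does not depend, and our lower bound proof is then unchanged. Conversely, every procedure following $S$ is a quantile rule for some estimator: take $\hat\eta_k=\frac12$ on $A_{k+1}$ and $\hat\eta_k=\hat g$ on $A_k\setminus A_{k+1}$.

### 3.3 Theoretical guarantees

#### 3.3.1 Assumptions

Fix $d\ge1$, $\beta_0\in(0,1)$, $\mu\in(0,1]$, $s\ge1$ and $C\ge70d$. Unless stated otherwise, the constants in $\lesssim,\gtrsim,\asymp$ and the positive constants $c$ depend only on these five numbers. Let $\theta=(\alpha,\beta)\in[0,1]\times[\beta_0,1]$.

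**Assumption 3.2 (Smoothness).** For all $x,z$, we have $|\eta(x)-\eta(z)|\le s\|x-z\|_\infty^\beta$.

**Assumption 3.3 (Strong density).** The marginal $\Pi$ has a density that is at least $\mu$ on all of $\mathcal X$.

**Assumption 3.4 (Margin).** For all $v>0$, we have $\Pi(|\Delta|\le v)\le Cv^\alpha$.

Let $\mathcal P_\theta$ be the class of such distributions. DHNS assume that the score has a density bounded by $C$, which implies Assumption 3.4 with $\alpha=1$. Our hard distributions have a uniform marginal and, for $\alpha=1$, satisfy this stronger condition. **All results for $\alpha=1$ therefore hold under their score assumption as well.**

#### 3.3.2 Rates of convergence

Put
$$p=2+\frac d\beta,\qquad \gamma(\theta)=\frac{1+\alpha}{p-\alpha},\qquad a(\theta)=\frac{\alpha}{p-\alpha}\in\Big[0,\frac1{d+1}\Big].$$
The minimax rate of active learning is $N^{-\gamma}$. The points that remain difficult at this rate have mass of order $N^{-a}$ in the worst case, so we call $a$ the *critical exponent*. Define
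$$\mathcal R(S,\theta)=\inf\ \sup_{P\in\mathcal P_\theta}\mathbb E\,\mathcal E(\hat g),$$
where the infimum is over procedures following $S$. These procedures may depend on $\theta$.

**Theorem 3.5 (Risk of a schedule).** For $\ell>0$, let
$$\Psi_{S,\theta}(\ell)=\sup_{0<t\le1}\ t^{1+\alpha}\exp\{-t^pD(\ell t^\alpha)/\ell\}.$$
There is a constant $\lambda\ge1$ such that, for every $S$ and $\theta$,
$$\lambda^{-1}\,\Psi_{S,\theta}(1/\lambda)\ \le\ \mathcal R(S,\theta)\ \le\ \lambda\,\Psi_{S,\theta}(\lambda).$$

An optimal learner reaches the risk $\mathcal R$ with about $\mathcal R^{-1/\gamma}$ labels. For a nonempty parameter set $\Theta$, we therefore define the *price*
$$\rho_N(\Theta,K)=\inf_S\ \sup_{\theta\in\Theta}\ N\,\mathcal R(S,\theta)^{1/\gamma(\theta)},$$
where $S$ has at most $K$ steps and at most $N$ labels. A price $\rho$ means that the best guarantee common to all of $\Theta$ is $(N/\rho)^{-\gamma}$. We write $\rho_N(\Theta)$ when the number of steps is unrestricted. From now on, $N$ exceeds a suitable constant.

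**Theorem 3.6 (Any number of steps).** Let $\mathcal N_N(\Theta)$ be the largest number of points of $a(\Theta)$ at mutual distance at least $1/\log N$. Then
$$\rho_N(\Theta)\asymp\mathcal N_N(\Theta).$$
Moreover, for any sequence of schedules $S_N$ with at most $N$ labels, Lebesgue-almost every $\beta\in[\beta_0,1]$ satisfies
$$\limsup_{N\to\infty}\ \Big(\frac N{\log N}\Big)^{2\beta/(\beta+d)}\,\mathcal R\big(S_N,(1,\beta)\big)>0 .\tag{2}$$

**Theorem 3.7 (Limited number of steps).** Suppose that $a(\Theta)=[a_0,a_1]$ with $a_1>0$. Put $w=a_1-a_0$ and $b=a_0/(1+a_0)$.

(i) If $w>0$, then uniformly over $1\le K\le\log N$,
$$\rho_N(\Theta,K)\gtrsim K\,N^{w/(K+w)},$$
with a constant that also depends on $w$. If $a_0=0$, this order is attained by $m_k=N^{-kw/(K+w)}$ and $n_k=\lfloor N/K\rfloor$.

(ii) For fixed $K$, we have $\rho_N(\Theta,K)=N^{\kappa_K+o(1)}$, where
$$\kappa_K=\min_{0\le j\le K}\ \frac{a_1-a_0(1-b^j)}{K-j+a_1}.$$

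The upper bounds in Theorems 3.6 and 3.7 are attained by a histogram rule that uses $\beta$ and $s$, but neither $\alpha$ nor $C$. Three cases deserve attention.

- **Lipschitz regression function and $\alpha=1$, as in DHNS.** A suitable schedule has expected excess risk $O(N^{-2/(d+1)})$, with no logarithm. With $K$ steps, the exponent of the price is $(d+2)^{-K}$.
- **Lipschitz regression function and unknown $\alpha\in[0,1]$.** Here $a(\Theta)=[0,1/(d+1)]$, so
$$\rho_N(\Theta,K)\asymp K\,N^{\frac1{K(d+1)+1}}\quad(K\le\log N),\qquad \rho_N(\Theta)\asymp\log N.\tag{3}$$
A polylogarithmic price requires at least of order $\log N/\log\log N$ steps.
- **Bounded score density and unknown $\beta\in[\beta_0,1]$.** The price is again of order $\log N$, even if the estimator is told $\beta$. By (2), the loss occurs at almost every smoothness.

The loss in (3) is caused by fixing the schedule. To show this, we include a comparison with simple variants of the confidence-based methods of Minsker (2012) and Locatelli et al. (2017).

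**Proposition 3.8 (Data-driven regions).** Let $\beta$ and $s$ be known. There are rejection procedures with at most $N$ labels and data-dependent schedules that satisfy the following on $\mathcal P_\theta$, simultaneously for all $\alpha\in[0,1]$.

(i) With a fixed number $K$ of steps, $\mathbb E\,\mathcal E(\hat g)\lesssim(\log^2N/N)^{\gamma(1-(\alpha/p)^K)}$, with a constant that also depends on $K$.

(ii) With unrestricted steps, $\mathbb E\,\mathcal E(\hat g)\lesssim N^{-\gamma}$.

Since $\alpha/p\le1/(d+2)$, the corresponding prices are $O(N^{(d+2)^{-K}}\log^2N)$ and $O(1)$.

**Remark 3.9.** For fixed $K$, the exponent $\kappa_K$ is unchanged if only the masses are prescribed and the label counts are chosen from the data. Such a procedure can be simulated by drawing $N$ labels at every step and ignoring the surplus.

## 4. Practical considerations

### 4.1 The schedule of DHNS

DHNS take $N_0=\sqrt N$ and $N_{k+1}=\lfloor c_NN_k\rfloor$ for a fixed $c_N>1$. Their rates are $\varepsilon_0=1$ and $\varepsilon_k=\min(1,\Lambda N_{k-1}^{-1/(d+2)})$, with $\Lambda=\log(N/\delta)\log N$, and their counts are $n_k=\lfloor N_k\varepsilon_k\rfloor$. Let $\delta$ be fixed or polynomially small in $N$.

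Their proof uses $m_k=\varepsilon_k$, which gives $D(u)\lesssim\sqrt N+(\Lambda/u)^{d+2}$. For any fixed $\theta\ne(1,1)$ we have $p>\alpha(d+2)$. Hence $t^pD(t^\alpha/\lambda)$ stays bounded at $t=N^{-1/(2p)}$, and Theorem 3.5 gives, for large $N$,
$$\mathcal R(S,\theta)\gtrsim(\sqrt N)^{-(1+\alpha)/p}.$$
This is the passive rate of Audibert and Tsybakov (2007) for only $\sqrt N$ labels. An arbitrarily small overestimate of $\alpha$ or $\beta$ has this effect, whatever the estimator.

Their description of the algorithm instead defines $\varepsilon_k$ conditionally on $A_{k-1}$, so that $m_k=\varepsilon_1\cdots\varepsilon_k$. For $t=N^{-1/(2d+4)}$ and large $N$, we then have $m_2<t/\lambda$ and $D(t/\lambda)\lesssim\sqrt N$. The risk is thus at least of order $N^{-1/(d+2)}$ even at $\theta=(1,1)$. Their rates must therefore be read as unconditional masses.

### 4.2 Illustrative example

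Take $d=2$, $\beta=1$ and unknown $\alpha\in[0,1]$. The exponent of $N$ in the price is as follows.

| Number of steps | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Best prescribed schedule | 1/4 | 1/7 | 1/10 | 1/13 | 1/16 |
| Data-driven regions, at most | 1/4 | 1/16 | 1/64 | 1/256 | 1/1024 |

In this setting, an optimal schedule rejects a constant fraction of the current region and spends equally at every step. If steps are cheap, halving the region about $\log_2N$ times with equal counts gives $O((\log N/N)^\gamma)$ for every $\theta$, by Lemma C.1(iii).

## 5. Conclusion and perspectives

With enough steps, prescribed rejection rates cost only a constant factor when the critical exponent is known. When it ranges over an interval, they cost a factor $\log N$, and a power of $N$ if the number of steps is fixed. No choice of estimator removes these losses.

Our upper bounds use $\beta$ to set the histogram width, so for unknown smoothness they measure the cost of the schedule alone. We have not treated $\beta>1$, where the cells used for estimation can be much wider than the uncertain region.

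## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Castro, R. and Nowak, R. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54.
- Denis, C. and Hebiri, M. (2020). Consistency of plug-in confidence sets for classification in semi-supervised learning. *J. Nonparametr. Stat.* 32.
- Denis, C., Hebiri, M., Ndjia Njike, B. and Siebert, X. (2022). Active learning algorithm through the lens of rejection arguments. arXiv:2208.14682.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Jiang, R. and Ma, C. (2025). The adaptivity barrier in batched nonparametric bandits: sharp characterization of the price of unknown margin. arXiv:2511.03708.
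- Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kpotufe, S., Yuan, G. and Zhao, Y. (2022). Nuances in margin conditions determine gains in active learning. *AISTATS*.
- Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Minsker, S. (2012). Plug-in approach to active learning. *J. Mach. Learn. Res.* 13.
- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
- Shekhar, S., Ghavamzadeh, M. and Javidi, T. (2019). Active learning for binary classification with abstention. arXiv:1906.00303.
- Zhu, Y. and Nowak, R. (2022). Efficient active learning with abstention. arXiv:2204.00043.

# Appendix

## A. Technical results

Consider a fixed set of steps with deterministic masses and counts, and suppose that $\bar D=\sum n_k/m_k>0$ over these steps. For a cell $R$, define
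$$H(R)=\frac1{\bar D\,\Pi(R)}\sum\big(Y-\tfrac12\big)\mathbf 1\{X\in R\},\qquad \bar\Delta(R)=\frac1{\Pi(R)}\int_R\Delta\,d\Pi ,$$
where the sum runs over the observations of these steps. This is a centered version of the histogram of DHNS that pools several steps.

**Lemma A.1 (Deviation of the histogram).** Let $0<v\le3/4$. The probability that $R$ is contained in the regions of all these steps and that $|H(R)-\bar\Delta(R)|\ge v$ is at most $2\exp\{-\bar D\,\Pi(R)v^2\}$.

*Proof.* Subtract from each summand its conditional mean given the past. This gives martingale differences bounded by $1$, whose conditional variances sum to at most $V=\bar D\,\Pi(R)/4$. By the inequality of Freedman (1975), such a sum has modulus at least $y$ with probability at most $2\exp\{-y^2/(2V+2y/3)\}$. When $R$ lies in all the regions, the conditional means sum to $\bar D\,\Pi(R)\bar\Delta(R)$. Take $y=v\bar D\,\Pi(R)$. ∎

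The next construction is a hypercube of bumps, as in Audibert and Tsybakov (2007) and Minsker (2012). We avoid flat parts so that the score has a density.

Let $\Pi$ be uniform, let $t\in(0,1]$, and put $h=t/32$. Choose dyadic numbers $r\in(t^{1/\beta}/2,t^{1/\beta}]$ and $m\in(t^\alpha/2,t^\alpha]$. Then $r\le m$. Divide the slab $\{x_1\le m\}$ into $m/r^d$ cells of side $r$, with centers $z_i$. For $\sigma\in\{0,1\}^{m/r^d}$, set
$$\Delta_\sigma(x)=h+h\min\Big(\frac{x_1}m,1\Big)+\frac{(x_1-m)_+}4-6h\sum_i\sigma_i\Big(1-\frac{2\|x-z_i\|_\infty}r\Big)_+ .$$
The *core* of cell $i$ is $\{\|x-z_i\|_\infty\le r/4\}$.

**Lemma A.2 (Hard distributions).** The distribution with $\eta=\frac12+\Delta_\sigma$ belongs to $\mathcal P_\theta$. If $\alpha=1$, its score has a density bounded by $C$. On the core of cell $i$, we have $\Delta_\sigma\ge h$ if $\sigma_i=0$, and $\Delta_\sigma\le-h$ if $\sigma_i=1$.

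*Proof.* On the slab, the first three terms sum to a value in $[h,2h]$. A bump subtracts at most $6h$, and at least $3h$ on its core. This proves the last claim and shows that $\eta\in[\frac14,\frac34]$ on the slab. Elsewhere, $0<\Delta_\sigma\le5/16$.

Since $h/m\le1/16$, the first three terms form a $\frac14$-Lipschitz function. Between points at distance $\delta\le1$, the last term changes by at most
$$6h\min(1,2\delta/r)\le6h(2\delta/r)^\beta\le\tfrac34\delta^\beta .$$
So Assumption 3.2 holds.

We next bound the density of $|\Delta_\sigma(X)|$. The cells with $\sigma_i=0$ together contribute at most $m/h$. A cell with $\sigma_i=1$ splits into $2d$ pyramids. On each of them, $\Delta_\sigma$ is affine and has a partial derivative of modulus at least $11h/r$, so the pyramid contributes at most $2r^d/(11h)$. The slab thus contributes at most $(1+4d/11)m/h\le64dm/t$. Its complement contributes at most $4$.

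For $\alpha=1$, the total is at most $68d$. For any $\alpha\le1$ and $v\le1$, since the slab has mass $m$,
$$\Pi(|\Delta_\sigma|\le v)\le64d\,m\min(1,v/t)+4v\le68d\,v^\alpha .\qquad∎$$

## B. Proof of Theorem 3.5

The function $\Psi_{S,\theta}$ is nondecreasing, so the theorem follows from the next two lemmas.

**Lemma B.1 (Lower bound).** For every $t\in(0,1]$,
$$\mathcal R(S,\theta)\ge2^{-d-8}\,t^{1+\alpha}\exp\{-2t^pD(2^{-d-4}t^\alpha)\}.$$

*Proof.* Use the family of Lemma A.2. Let $Z$ be the union of the cores, so that $\Pi(Z)=2^{-d}m$. Put $u=2^{-d-4}t^\alpha\le\Pi(Z)/8$.

Let $0,\dots,k-1$ be the steps of mass at least $u$. Let $\mathcal D$ consist of their data and the internal randomness of the procedure. Then $\Pi(A_k)<u$. Both $A_k$ and the restriction of $\hat g$ to its complement are functions of $\mathcal D$.

Draw $\sigma$ uniformly and run the procedure. Independently, draw $x$ uniformly from $Z$, and let $i$ be its cell. For $y\in\{0,1\}$, let $Q_y$ be the law of $(x,\sigma_{-i},\mathcal D)$ given $\sigma_i=y$, and put
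$$G_y=\{x\notin A_k,\ \hat g(x)=y\}.$$
By Lemma A.2, the excess risk averaged over $\sigma$ is at least
$$h\,\Pi(Z)\,\big(Q_0(G_0)+Q_1(G_1)\big).\tag{4}$$

The pair $(x,\sigma_{-i})$ has the same law under $Q_0$ and $Q_1$. Given this pair and the past, an observation of step $j$ falls in cell $i$ with probability at most $r^d/m_j$, whatever $A_j$ is. In that cell, the two label distributions have Kullback–Leibler divergence at most $\frac{16}3(6h)^2\le t^2$. Elsewhere they coincide. The chain rule gives
$$\mathrm{KL}(Q_0,Q_1)\le t^2r^dD(u)\le t^pD(u)=:I .$$

Unconditionally, $\mathbb P(x\in A_k)\le1/8$, so $Q_0(x\in A_k)\le1/4$. Hence either $Q_0(G_0)\ge1/4$ or $Q_0(G_1)\ge1/2$. In the second case, the data-processing inequality gives
$$I\ge\tfrac12\log\frac1{Q_1(G_1)}-\log2,$$
so $Q_1(G_1)\ge e^{-2I}/4$. In both cases, (4) is at least $h2^{-d}m\,e^{-2I}/4\ge2^{-d-8}t^{1+\alpha}e^{-2I}$. ∎

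The same argument recovers Minsker's bound for our classes. For an arbitrary active learner, let $\mathcal D$ be all its data and take $A_k=\emptyset$. Under $Q_0$, cell $i$ receives on average at most $2Nr^d/m$ labels. The divergence is then at most $4Nt^{p-\alpha}$, and $t=N^{-1/(p-\alpha)}$ gives a risk of order at least $N^{-\gamma}$.

**The halving rule.** For $i\ge0$, put
$$D_i=D(2^{-i}),\qquad \xi_i=D_i^{-1/p},\qquad \tau_i=\tfrac12\big(2^{-i-2}/C\big)^{1/\alpha},$$
with $\tau_i=0$ if $\alpha=0$. We use two versions of the rule. The *tuned* version has $h_i=\max(\xi_i,\tau_i)$ and $\omega=1$. The *plain* version has $h_i=\xi_i$ and $\omega=2/p$, and uses neither $\alpha$ nor $C$. Let $r_i$ be the largest dyadic number with $sr_i^\beta\le h_i/2$. Both $h_i\le1$ and $r_i$ are nonincreasing.

Start from $B_0=\mathcal X$. Stage $i$ proceeds as follows.

1. Perform the steps $k$ with $2^{-i}\le m_k<2^{-i+1}$, if any. For $k\ge1$, choose a set $A_k$ of mass $m_k$ with $B_i\subset A_k\subset A_{k-1}$.
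2. On the cells of side $r_i$ in $B_i$, compute the histogram $H_i$ from all steps performed so far.
3. Order these cells by increasing $|H_i|$. Let $B_{i+1}$ be the longest initial segment of mass at most $2^{-i-1}$.
4. Set $\hat g=\mathbf 1\{H_i\ge0\}$ on $B_i\setminus B_{i+1}$.

The sets $A_k$ exist because $\Pi(B_i)\le2^{-i}$ and $\Pi$ has no atoms. Points outside $A_k$ have been classified before step $k$, so the rule follows $S$. It terminates because $r_i$ is bounded below.

**Lemma B.2 (Upper bound).** Let $I(t)=t^pD(8Ct^\alpha)$. On $\mathcal P_\theta$, both versions satisfy
$$\mathbb E\,\mathcal E(\hat g)\lesssim\sup_{0<t\le1}t^{1+\alpha}\exp\{-c\,I(t)^\omega\}.$$

*Proof.* Let $E_i=|H_i-\Delta|$ on $B_i$, and $E_i=0$ elsewhere. Put
$$L_i=\int_{B_i\setminus B_{i+1}}|\Delta|\,\mathbf 1\{\hat g\ne g^*\}\,d\Pi ,$$
so that $\mathcal E(\hat g)=2\sum_iL_i$. A point misclassified at stage $i$ has $E_i=|H_i|+|\Delta|$.

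The set $B_i$ lies in every region sampled up to stage $i$, and the bias on a cell is at most $h_i/2$. Lemma A.1 therefore gives, for every $x$,
$$\mathbb P(E_i(x)\ge v)\le2\exp\{-cD_ih_i^{d/\beta}v^2\}\le2e^{-cv^2/h_i^2},\qquad h_i\le v\le1 .\tag{5}$$
We also use the peeling device of Audibert and Tsybakov (2007). Split $\mathcal X$ into $\{|\Delta|\le2h\}$ and the shells $\{2^lh<|\Delta|\le2^{l+1}h\}$, $l\ge1$. Assumption 3.4 then shows that, for $h>0$, $J\ge1$ and $\nu\in\{1,2\}$,
$$\int|\Delta|^\nu\exp\Big\{-cJ\max\Big(1,\frac{|\Delta|}{2h}\Big)^2\Big\}\,d\Pi\lesssim h^{\nu+\alpha}e^{-cJ}.\tag{6}$$
Let $i^*$ be the first index with $\xi_i>\tau_i$. It is finite because $\xi_i$ is bounded below.

*Stages $i<i^*$.* We claim that
$$L_i\le2W_i,\qquad\text{where}\quad W_i=\int|\Delta|\,\mathbf 1\{E_i\ge\max(\tau_i,|\Delta|/2)\}\,d\Pi .$$
Misclassified points with $E_i\ge\tau_i$ contribute at most $W_i$. The others have $|\Delta|<\tau_i$ and $|H_i|<\tau_i$. Since $\Pi(|\Delta|\le2\tau_i)\le2^{-i-2}$, they contribute at most $\tau_i2^{-i-2}$.

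If a point of the second kind exists, then a cell with $|H_i|<\tau_i$ was left out of $B_{i+1}$. The set $\{x\in B_i:|H_i|<\tau_i\}$ must then have mass greater than $2^{-i-1}$. A part of it of mass at least $2^{-i-2}$ has $|\Delta|>2\tau_i$, and on this part $E_i\ge|\Delta|-\tau_i\ge\max(\tau_i,|\Delta|/2)$. Thus $W_i\ge\tau_i2^{-i-2}$, which proves the claim.

At these stages $h_i\le\tau_i$. Put $J_i=D_ih_i^{d/\beta}\tau_i^2=(D_i\tau_i^p)^\omega\ge1$. Since $2^{-i}\le8C\tau_i^\alpha$, we have $J_i\ge I(\tau_i)^\omega$. By (5) and (6),
$$\mathbb EL_i\lesssim\tau_i^{1+\alpha}\exp\{-cI(\tau_i)^\omega\}.\tag{7}$$

*Stages $i\ge i^*$.* Here $h_i\le\xi_{i^*}$. The Cauchy–Schwarz inequality, (5) and (6) give
$$\mathbb EL_i\le2^{-i/2}\Big(\int\Delta^2\,\mathbb P(E_i\ge|\Delta|)\,d\Pi\Big)^{1/2}\lesssim2^{-i/2}\,\xi_{i^*}^{1+\alpha/2}.$$
We have $2^{-i^*}\le8C\xi_{i^*}^\alpha$, including when $\alpha=0$. Hence these stages contribute $O(\xi_{i^*}^{1+\alpha})$ in total, and $I(\xi_{i^*})\le\xi_{i^*}^pD_{i^*}=1$.

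*Summation.* With $c$ as in (7), let $V=\sup_{0<t\le1}t^{1+\alpha}\exp\{-\frac c2I(t)^\omega\}$. Then $\xi_{i^*}^{1+\alpha}\le e^{c/2}V$. The right side of (7) is at most $\min(\tau_i^{1+\alpha},V^2/\tau_i^{1+\alpha})$. Since $\tau_{i+1}\le\tau_i/2$, these minima sum to at most $4V$. ∎

## C. Proofs of Theorems 3.6 and 3.7

**Lemma C.1 (Conditions on the profile).** There is a constant $c_1\in(0,1)$ such that the following hold for all $S$, $\theta$ and $M\ge1$, with $a=a(\theta)$.

(i) If $\mathcal R(S,\theta)\le c_1M^{-\gamma}$, then $D(c_1y^{-a})\ge c_1y^{1+a}$ for all $y\in[1,M]$.

(ii) Let $c',\epsilon>0$. If $D(8Cy^{-a})\ge c'y^{1+a}(M/y)^\epsilon$ for all $y\in[1,M]$, then the plain rule has risk $O(M^{-\gamma})$, with a constant that also depends on $c'$ and $\epsilon$.

(iii) If $D(u)\ge M^{1-a}u^{-2}$ on $[M^{-a},1]$, then the plain rule has risk $O(M^{-\gamma})$. This applies in particular if $uD(u)\ge M$ on that interval.

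*Proof.* Substitute $t=y^{-1/(p-\alpha)}$, so that $t^{1+\alpha}=y^{-\gamma}$, $t^\alpha=y^{-a}$ and $t^p=y^{-1-a}$. Part (i) follows from the lower bound of Theorem 3.5, with $c_1=1/(e\lambda)$.

For (ii), use Lemma B.2. The values $y\ge M$ contribute at most $M^{-\gamma}$. For $z=M/y\ge1$, the contribution is at most $M^{-\gamma}z^\gamma\exp\{-c(c'z^\epsilon)^{2/p}\}=O(M^{-\gamma})$.

For (iii), take $u=\min(1,8Cy^{-a})$. This gives $D(8Cy^{-a})\ge(8C)^{-2}y^{1+a}(M/y)^{1-a}$, so (ii) applies with $\epsilon=1/2$. ∎

**A common reduction.** Let $S$ use at most $N$ labels, and put $\rho=\sup_{\theta\in\Theta}N\mathcal R(S,\theta)^{1/\gamma}$. Since $\gamma$ is bounded below, there is a constant $c_2>0$ such that $M=c_2N/\rho$ satisfies $\mathcal R(S,\theta)\le c_1M^{-\gamma}$ on $\Theta$.

If $M<\sqrt N$, then $\rho\gtrsim\sqrt N$. This implies the lower bounds on the price in Theorems 3.6 and 3.7(i), which are $O(N^{1/3}\log N)$. In proving those bounds, we may therefore assume $M\ge\sqrt N$. Lemma C.1(i) with $y=M$ gives
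$$u_aD(u_a)\ge c_1^2M\quad\text{for all }a\in a(\Theta),\qquad\text{where }u_a=c_1M^{-a}.\tag{8}$$

### Proof of Theorem 3.6

Let $\mathcal A\subset a(\Theta)$ be a set of $n=\mathcal N_N(\Theta)$ points at mutual distance at least $1/\log N$. Note that $n\le1+\log N$.

*Lower bound.* Any two of the numbers $u_a$, $a\in\mathcal A$, differ by a factor of at least $e^{1/2}$. By (8),
$$nc_1^2M\le\sum_{a\in\mathcal A}u_aD(u_a)=\sum_k\frac{n_k}{m_k}\sum_{a\in\mathcal A:\ u_a\le m_k}u_a\le\frac N{1-e^{-1/2}} .$$
Hence $\rho\gtrsim n$.

*Upper bound.* Now put $M=N/(120n)$ and $v_a=M^{-a}$. For $0\le k\le\log_2N$, take $m_k=2^{-k}$ and
$$n_k=\Big\lceil4eM\sum_{a\in\mathcal A}v_a2^k\,\mathbf 1\{2^{-k}\ge v_a/e\}\Big\rceil .$$
The total is at most $8e^2Mn+1+\log_2N\le N$.

Let $a'\in a(\Theta)$. By maximality of $\mathcal A$, some $a\in\mathcal A$ has $v_a/e\le M^{-a'}\le ev_a$. For $u\in[M^{-a'},1]$, choose $k$ with $2^{-k-1}<u\le2^{-k}$. Then
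$$D(u)\ge n_k2^k\ge4eMv_a4^k\ge M^{1-a'}u^{-2},$$
and Lemma C.1(iii) applies.

*Proof of (2).* Fix $L>0$ and put $M=LN/\log N$. Let $G_N$ be the set of $a\in[0,1]$ for which the inequality in (8) holds for $S_N$. By (1) and a change of variable,
$$\int_0^1u_aD(u_a)\,da\le\frac N{\log M}.$$
So $G_N$ has measure at most $2/(c_1^2L)$ for large $N$. By Fatou's lemma, the same bound holds for $\liminf_NG_N$.

If (2) fails at $\beta$, then Lemma C.1(i) puts $a(1,\beta)=\beta/(\beta+d)$ in $\liminf_NG_N$. Since $L$ is arbitrary and $\beta\mapsto\beta/(\beta+d)$ is bi-Lipschitz, such $\beta$ form a null set. ∎

### Proof of Theorem 3.7(i)

*Lower bound.* By (8), we have $uD(u)\ge c_1^2M$ on an interval inside $(0,1)$ whose endpoints have ratio $M^w$. The masses $m_1,\dots,m_{K-1}$ cut it into at most $K$ pieces $(v_{l+1},v_l]$. Add empty pieces so that there are exactly $K$. On a nonempty piece, $D$ is constant, and hence at least $c_1^2M/v_{l+1}$. By (1) and the arithmetic–geometric mean inequality,
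$$N\ge c_1^2M\sum_l\Big(\frac{v_l}{v_{l+1}}-1\Big)\ge c_1^2MK\big(M^{w/K}-1\big).$$
Since $M\ge\sqrt N$ and $K\le\log N$, we have $M^{w/K}\ge e^{w/2}$. Thus $N\gtrsim KM^{1+w/K}$, and
$$\rho\gtrsim\frac NM\gtrsim K^{K/(K+w)}N^{w/(K+w)}\ge\tfrac12KN^{w/(K+w)} .$$

*Upper bound when $a_0=0$.* Put $z=N^{w/(K+w)}$ and $M=N/(2Kz)$. The stated schedule has $m_k=z^{-k}$, so $uD(u)\ge\lfloor N/K\rfloor/z\ge M$ on $[z^{-K},1]$. For $a\le w$, we have $M^{-a}\ge(N/z)^{-w}=z^{-K}$. Lemma C.1(iii) applies. ∎

### Proof of Theorem 3.7(ii)

Part (i) covers $a_0=0$, so let $a_0>0$. Then $0<\kappa_K<1$. For $\kappa\in(0,1)$, define the increasing map
$$\Phi(x)=\max\{x+\kappa,\ b(1+x)\}.$$
It satisfies
$$x+\min(1-\kappa,\,x/a_0)\le1+x'\iff x\le\Phi(x').\tag{9}$$
Because $b(1+x)+\kappa\ge b(1+x+\kappa)$, the largest composition of the two branches applies the second branch first. Therefore
$$\Phi^K(0)=\max_{0\le j\le K}\{a_0(1-b^j)+(K-j)\kappa\},$$
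and
$$\Phi^K(0)\ge a_1(1-\kappa)\iff\kappa\ge\kappa_K .\tag{10}$$

*Lower bound.* Let $\kappa\in(0,1)$ exceed $\liminf_N\log\rho_N(\Theta,K)/\log N$, and put $M=N^{1-\kappa}$. Along a subsequence, there are schedules with $\mathcal R(S,\theta)\le c_1M^{-\gamma}$ on $\Theta$. Add steps without labels so that each has exactly $K$ steps. Passing to a further subsequence, assume that $\log(1/m_k)/\log N\to x_k\in[0,\infty]$. Here $x_0=0$, and we set $x_K=\infty$.

Put $\bar x=a_1(1-\kappa)$ and let $0<x<\min(x_{k+1},\bar x)$. Apply Lemma C.1(i) with
$$a=\max\Big(a_0,\frac x{1-\kappa}\Big),\qquad y=N^{\min(1-\kappa,\,x/a_0)},$$
for which $y^{-a}=N^{-x}$. For large $N$, no step after $k$ has mass at least $c_1N^{-x}$. Hence
$$\frac N{m_k}\ge D(c_1N^{-x})\ge c_1N^{x+\min(1-\kappa,\,x/a_0)} .$$
Letting $N\to\infty$ and using (9), we get $\min(x_{k+1},\bar x)\le\Phi(x_k)$. Since $\Phi$ is increasing and $\Phi(x)\ge x$, induction gives $\min(x_k,\bar x)\le\Phi^k(0)$. At $k=K$, (10) yields $\kappa\ge\kappa_K$.

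*Upper bound.* Take $\kappa=\kappa_K$ and $\epsilon>0$. Put $N_*=N^{1/(1+\epsilon)}$ and $M=N_*^{1-\kappa}$, and use
$$m_k=N_*^{-\Phi^k(0)},\qquad n_k=\lfloor N/K\rfloor .$$
Constants may now depend on $K$, $a_0$ and $\epsilon$. Let $u=N_*^{-x}\in[M^{-a_1},1]$. By (10), some $k<K$ has $\Phi^k(0)\le x\le\Phi^{k+1}(0)$. By (9),
$$D(u)\ge\frac{n_k}{m_k}\gtrsim N_*^\epsilon\,u^{-1}\min(M,u^{-1/a_0}).$$
For $a\in[a_0,a_1]$ and $y\in[1,M]$, take $u=\min(1,8Cy^{-a})$. This gives $D(8Cy^{-a})\gtrsim M^\epsilon y^{1+a}$. By Lemma C.1(ii), the price is $O(N/M)=O(N^{(\kappa+\epsilon)/(1+\epsilon)})$. Let $\epsilon\to0$. ∎

## D. Proof of Proposition 3.8

Both procedures use nonincreasing thresholds $t_k\le1$. At step $k$, let $r_k$ be the largest dyadic number with $sr_k^\beta\le t_k/4$. Compute the histogram $H_k$ from this step alone, on the cells of side $r_k$ in $A_k$. Put
$$A_{k+1}=\{x\in A_k:\ |H_k(x)|\le t_k/2\},$$
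and classify the rest of $A_k$ by the sign of $H_k$. The run stops if the region becomes empty. Any region left at the end is classified by the sign of the last histogram.

Say that $x\in A_k$ *fails* at step $k$ if $|H_k(x)-\Delta(x)|>t_k/2$. A point that does not fail is either classified correctly, or passed to $A_{k+1}$ with $|\Delta(x)|\le t_k$. By Lemma A.1 applied conditionally on the past, a given cell contains a failing point with probability at most
$$2\exp\{-c\,n_kt_k^p/\Pi(A_k)\}.\tag{11}$$

**(i)** Take $n_k=\lfloor N/K\rfloor$ and $t_k^p=\Pi(A_k)\log^2N/n_k$. Each region contains $O(N)$ cells. By (11), no point fails, except with probability $O(Ne^{-c\log^2N})$.

When no point fails, $\Pi(A_{k+1})\le Ct_k^\alpha$, so $t_{k+1}^p\lesssim t_k^\alpha\log^2N/N$. By induction,
$$t_{K-1}\lesssim(\log^2N/N)^{(1-(\alpha/p)^K)/(p-\alpha)} .$$
The excess risk is then at most $2Ct_{K-1}^{1+\alpha}$, as required.

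**(ii)** We let the confidence level weaken at finer scales, as in Perchet and Rigollet (2013). Take
$$t_k=2^{-k},\qquad q_k=\Pi(A_k)t_k^{-p},\qquad n_k=\lceil\sqrt{Nq_k}\rceil ,$$
and stop before the first step that would exceed the budget.

For the analysis, let $J$ be the largest integer with $4Ct_J^{\alpha-p}\le N/16$. Let $T$ be the first $k$ with $\Pi(A_k)>4Ct_k^\alpha$, or $\infty$ if there is none. Put $U=\min(T,J+1)$. Since $p-\alpha\ge2$, every $k<U$ has $q_k\le4^{k-J}N/16$. These steps use at most $N/2+J+1\le N$ labels, so the budget allows all of them. At such a step, (11) is at most $2\exp(-c2^{J-k})$.

For $k<U$, let $F_k$ be the set of points whose first failure occurs at step $k$. For $k\ge U$, let $F_k=\emptyset$. Points of $F_k$ have $|\Delta|\le2t_k$, and the event $\{k<U\}$ is determined before step $k$. Hence
$$\mathbb E\,\Pi(F_k)\lesssim t_k^\alpha\exp(-c2^{J-k}).$$

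Both $A_U$ and the set of misclassified points lie in $\{|\Delta|\le2t_U\}\cup\bigcup_{k<U}F_k$. If $T\le J$, the definition of $T$ therefore implies
$$\sum_{k<T}\Pi(F_k)>2Ct_T^\alpha\ge\Pi(|\Delta|\le2t_T).$$
If $T>J$, then $2t_U=t_J$. In both cases,
$$\mathcal E(\hat g)\le8\sum_{k\le J}t_k\Pi(F_k)+2Ct_J^{1+\alpha}.$$
Taking expectations gives
$$\mathbb E\,\mathcal E(\hat g)\lesssim t_J^{1+\alpha}\Big(1+\sum_{l\ge0}4^le^{-c2^l}\Big)\lesssim N^{-\gamma}.\qquad∎$$
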